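# Sharp Error Rates for Predicting Solutions of Repeated Linear Programming Problems with Independent Random Costs using Boosting Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-based solvers for repeated linear programming (LP) problems rely on the observation that similar problems have similar solutions, and that small regression trees can predict them. We ask how accurate such trees can be when nothing is assumed about the constraint matrix except its rank. We consider $n$ variables in $[0,1]$, fixed constraints of rank at most $m$, and independent random costs. For costs uniform on a cube, redrawing a random subset of $k$ costs (on average) moves the remaining variables by at most $m+2\sqrt{mk}$ in expected $\ell_1$ distance. We deduce the worst-case total squared error of the best model that predicts each variable from the costs by a sum of $W$ trees with $J$ leaves. It has order $\sqrt{mn/D}$, where $D=\min\{J,\,1+\log W/\log n\}$, provided that $mJ\le n^{1-\gamma}$ for a fixed $\gamma>0$. If the cost distributions have bounded support and bounded density but may have gaps, the worst-case error with unlimited trees has order $m^{1/4}n^{3/4}/\sqrt J$, for $J$ up to a constant multiple of $n/m$. In contrast, there is a binary program with one equation and uniform costs for which the error remains $\Omega(n)$ until the trees have $\Omega(n)$ leaves.

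**Keywords:** Linear programming, boosting trees, noise stability, sensitivity analysis, integer programming

## 1. Introduction

Many planning systems solve one integer linear programming (ILP) problem again and again with slightly different data. Banerjee and Roy (2015) proposed to accelerate the branch-and-bound (BAB) algorithm in this setting by predicting the solutions of the relaxed LP problems, with one sum of boosting trees per decision variable. Their models have 500 or 1000 trees of 8 or 16 leaves, and are applied to problems with up to tens of thousands of variables.

Three observations run through that work. Most optimal values change little between similar problems, which the benchmark experiments generate by perturbing a random tenth of the data. Prediction works best when variables greatly outnumber constraints. And enlarging the model eventually brings little benefit.

None of these is obvious. A tree with 16 leaves reads at most 15 features, whereas an optimal value can depend on every coefficient. Moreover, one pivot in a badly conditioned problem can be followed by a long cascade of others. This suggests a question: *how accurately can $W$ trees with $J$ leaves predict the optimum of a repeated LP problem, if the constraint matrix is chosen adversarially?*

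We answer the question for variables in $[0,1]$, fixed constraints of rank at most $m$, and independent random costs, with the costs as the features. More specifically, for costs uniform on a cube we prove the following.

- Redrawing each cost with probability $k/n$ moves the other variables by at most $m+2\sqrt{mk}$ in expected $\ell_1$ distance (Theorem 8). This has the right order once $k$ exceeds a constant multiple of $m$ (Theorem 12).
- For a nondegenerate problem, the dual prices of one solved instance define one stump per variable. Their expected $\ell_1$ error on a new instance is at most $2m+2\sqrt{mn}$ (Corollary 9).
- If $mJ\le n^{1-\gamma}$ for a fixed $\gamma>0$, the worst-case total squared error of the best model has order
$$\sqrt{\frac{mn}{\min\{J,\ 1+\log W/\log n\}}}$$
(Theorems 10 and 12). Thus the error per variable scales as $\sqrt{m/n}$, and reducing it by a large constant factor requires raising $W$ to a power.
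- Integer optima behave differently. One equation can force an error of $n/3200-J/4$, however many trees are used (Theorem 14).

We also find the sharp rate for unlimited trees under bounded costs whose distributions may have gaps (Theorems 10 and 13). No upper bound involves a condition number, a subdeterminant, or the location of the cube. The results concern the approximation power of the models, and we do not analyze a particular training procedure.

## 2. Related Work

The relevant literature falls into four groups, which we discuss along with the ideas that we borrow from them.

**Learning for repeated problems:** Besides Banerjee and Roy (2015), representative methods predict active sets (Bertsimas and Stellato, 2021) or values of individual variables (Nair et al., 2020). The error bound of Banerjee and Roy is expressed through quantities of the training set, and gives no rate in $m$ and $n$. Ye and Bennouna (2026) learn exact reformulations whose size is the dimension spanned by the possible optima. That dimension is close to $n$ in our selection examples, although stumps predict almost every variable correctly.

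**Sensitivity analysis:** Deterministic bounds such as those of Cook et al. (1986) depend on subdeterminants. For random costs, the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006) and the stability radii of Friedlander (2026) control perturbations small enough to leave the optimum unchanged. Lemmas 4 and 5 adapt the isolation argument. Counting small reduced costs is also the basis of the analysis of BAB on random problems by Dey et al. (2023).

**Convergence of dual prices:** Thresholding costs at learned prices is standard in online linear programming (Agrawal et al., 2014). Li and Ye (2022) prove that the prices converge at rate $\tilde O(\sqrt{m/n})$. They assume bounded i.i.d. columns, a positive definite second-moment matrix, and strict complementarity. The regression rank scores of Gutenbrunner and Jurečková (1992) solve an LP problem of our form, and their asymptotic theory likewise needs conditions on the design. Our columns are fixed and arbitrary. The prices may then be unstable, so we bound the decisions directly.

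**Noise stability:** Resampling noise was studied by Benjamini et al. (1999), and Peres (2004) proved a square-root bound for weighted majorities. The passage from noise stability to low-degree approximation is due to Klivans et al. (2004), and was extended to product distributions by Blais et al. (2010). The link between tree size and interaction order appears in Friedman (2001) and Breiman (2004).

To our knowledge, neither the square-root bound for arbitrary constraint matrices nor the resulting rates for trees were known. The main new step is Lemma 6, which charges the disturbance of all untouched variables to the effect of each cost on its own price.

## 3. Repeated LP Problems and Boosting Tree Models

Throughout, $n\ge 2$ and $m\ge1$. We write $a_j$ for column $j$ of $A$, and $c_{-j}$ for $c$ without coordinate $j$. The letter $C$ denotes absolute constants that may change between occurrences.

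### 3.1 Repeated Problems

We consider
$$\max\ c^Tx\quad\text{s.t.}\quad x\in P=\{x\in[0,1]^n: Ax\le b\},\tag{1}$$
where $P$ is fixed and nonempty, and $\operatorname{rank}A\le m$. Writing an equation as two inequalities does not increase the rank. Let $x(c)$ be an optimal vertex, with ties broken by a fixed rule.

**Definition 1** *Let $c_1,\dots,c_n$ be independent, with densities $p_j\le\phi$ and distribution functions $F_j$. The costs are*

- **gap-free** *with constant $\kappa$ if $F_j(1-F_j)\le(\kappa/\phi)\,p_j$ almost everywhere for every $j$;*
- **bounded** *if every $c_j$ is supported in an interval of length one;*
- **uniform** *if $c$ is uniform on a translate of $[0,1]^n$.*

Any cube reduces to the uniform case by scaling. Uniform costs are gap-free with $\phi=1$ and $\kappa=1/4$. Gaussian costs with a common variance and arbitrary means also have $\kappa=1/4$. Indeed, comparing a square with its inscribed disc gives $4\Phi(u)(1-\Phi(u))\le e^{-u^2/2}$ for the standard normal distribution function $\Phi$.

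We always assume gap-free or bounded costs. The costs are then integrable, and the optimum is almost surely unique.

**Definition 2** *Obtain $c'$ from $c$ by redrawing each coordinate independently with probability $\delta\in(0,1]$. Let $c^{[j]}$ be $c'$ with coordinate $j$ reset to $c_j$. The* **spillover** *is*
$$\Delta(\delta)=\sum_j E\,\big|x_j(c)-x_j(c^{[j]})\big|.$$

The variables whose costs are not redrawn thus move by $(1-\delta)\Delta(\delta)$ in expected $\ell_1$ distance. We also write $c^{(j)}$ for $c$ with only coordinate $j$ redrawn.

### 3.2 Prices

A point $x\in P$ is optimal if and only if there is $y\ge0$ with $y^T(b-Ax)=0$ such that
$$x_j=1\ \text{ if } r_j>0,\qquad x_j=0\ \text{ if } r_j<0.\tag{2}$$
Here $\alpha_j=a_j^Ty$ is the *price* of variable $j$, and $r_j=c_j-\alpha_j$ is its *reduced cost*.

Call (1) *nondegenerate* if the tight constraints at every feasible point, including the bounds, have linearly independent normals. Then $y=y(c)$ is unique for every $c$ and is piecewise linear in $c$. Almost surely, $c$ lies in the interior of the normal cone of a vertex. In that case $r_j=0$ exactly when $x_j$ is fractional. A vertex has at most $m$ fractional coordinates, so
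$$\sum_j\Pr(r_j=0)\le m.\tag{3}$$

Degeneracy is removed by perturbation. Replacing $b$ by $b+\varepsilon$ gives a nondegenerate problem for every vector $\varepsilon\geq0$ outside finitely many hyperplanes. As $\varepsilon\to0$, every limit point of the perturbed optima is optimal for (1), so these optima converge to $x(c)$ almost surely. Bounds that involve only primal solutions therefore extend to all problems by dominated convergence.

### 3.3 Boosting Tree Models

**Definition 3** *For $W\ge1$ and $J\ge2$, let $\operatorname{err}(W,J)$ be the infimum of $\sum_jE\,(x_j(c)-f_j(c))^2$ over all models in which each $f_j$ is a sum of at most $W$ regression trees. Each tree has at most $J$ leaves, constant leaf values, and splits of the form $c_i>\tau$. Write $\operatorname{err}(\infty,J)$ when the number of trees is unrestricted.*

The Boost-LP algorithm of Banerjee and Roy also supplies its trees with a candidate solution obtained by solving linear systems. Our models receive only the costs.

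We use the orthogonal decomposition $g=\sum_{S\subseteq\{1,\dots,n\}}g^S$ of a square-integrable function of independent variables (O'Donnell, 2014, Chapter 8). The component $g^S$ depends only on the coordinates in $S$, and it vanishes unless $g$ depends on all of them. If the coordinates in a set $K$ are redrawn independently with probability $\delta$, the expected squared change of $g$ is
$$2\sum_S\big(1-(1-\delta)^{|S\cap K|}\big)\|g^S\|^2.\tag{4}$$
Define
$$\omega_d=\sum_j\ \sum_{S:\,|S\setminus\{j\}|=d}\|x_j^S\|^2,\qquad T(D)=\sum_{d\ge D}\omega_d.$$
Since $0\le x_j\le1$, formula (4) gives
$$\Psi(\delta):=\sum_jE\big(x_j(c)-x_j(c^{[j]})\big)^2=2\sum_d\big(1-(1-\delta)^d\big)\omega_d\ \le\ \Delta(\delta).\tag{5}$$
A tree with $J$ leaves reads at most $J-1$ coordinates. Hence $f_j^S=0$ whenever $|S|\ge J$, and
$$\operatorname{err}(\infty,J)\ge T(J).\tag{6}$$

## 4. Theoretical Results

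Lemma 4 describes how a price depends on its own cost. Lemma 5 then shows that many variables cannot move at small reduced cost. Lemma 6 bounds the reduced cost paid after resampling by a single quantity, which Lemma 7 estimates. These combine into the spillover bound of Theorem 8, from which we derive the guarantee for trees in Theorem 10.

### 4.1 Relations between Prices and Optimal Solutions

In this subsection, (1) is nondegenerate.

**Lemma 4** *For fixed $c_{-j}$, there are $-\infty\le\theta_j^-\le\theta_j^+\le\infty$ such that $\alpha_j$ is the point of $[\theta_j^-,\theta_j^+]$ nearest to $c_j$. Consequently, $\Pr(0<|r_j|\le\tau)\le2\phi\tau$ for every $\tau>0$.*

**Proof** Suppose that $r_j<0$ for some value of $c_j$. Then $x_j=0$, and the same pair $(x,y)$ satisfies (2) for every $c_j\le\alpha_j$. Since $y$ is unique, the price is constant on that half-line. The set of values with $r_j<0$ is therefore empty or of the form $(-\infty,\theta_j^-)$, and $\alpha_j=\theta_j^-$ on it.

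Symmetrically, the set with $r_j>0$ is empty or of the form $(\theta_j^+,\infty)$, and $\alpha_j=\theta_j^+$ on it. Elsewhere $\alpha_j=c_j$. Finally, $0<|r_j|\le\tau$ confines $c_j$ to two intervals of length $\tau$ that are determined by $c_{-j}$. ∎

**Lemma 5** *For any random variables $Z_j\in[0,1]$, possibly dependent on $c$,*
$$\sum_jE[Z_j;\,r_j\ne0]\le2\Big(\phi n\sum_jE\,|r_j|Z_j\Big)^{1/2}.\tag{7}$$
*Moreover, every random point $\tilde x\in P$ satisfies*
$$E\|\tilde x-x(c)\|_1\le m+2\sqrt{\phi n\,E\,c^T(x(c)-\tilde x)}.\tag{8}$$
*Inequality (8) also holds for degenerate problems.*

**Proof** Let $M_j=E[Z_j;\,r_j\ne0]$. By Lemma 4,
$$E|r_j|Z_j=\int_0^\infty E[Z_j;\,|r_j|>\tau]\,d\tau\ge\int_0^\infty(M_j-2\phi\tau)_+\,d\tau=\frac{M_j^2}{4\phi}.$$
The Cauchy–Schwarz inequality gives (7). Next, by (2),
$$c^T(x-\tilde x)=\sum_j|r_j|\,|x_j-\tilde x_j|+y^T(b-A\tilde x),$$
and the last term is nonnegative. Applying (3) and (7) with $Z_j=|x_j-\tilde x_j|$ proves (8). The point $\tilde x$ stays feasible when $b$ is increased, so the perturbation of Section 3.2 applies. ∎

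We now introduce the total effect of the costs on their own prices:
$$\Gamma=\sum_j\Gamma_j,\qquad\Gamma_j=E\,\big|\alpha_j(c)-\alpha_j(c^{(j)})\big|.$$

**Lemma 6** *If $Z_j=|x_j(c)-x_j(c^{[j]})|$, then $\sum_jE\,|r_j(c)|Z_j\le\delta\Gamma/2$.*

**Proof** Complementary slackness for the two instances $c$ and $c'$ gives
$$\sum_j\big(\alpha_j(c)-\alpha_j(c')\big)\big(x_j(c)-x_j(c')\big)=y(c)^T\big(b-Ax(c')\big)+y(c')^T\big(b-Ax(c)\big)\ge0.\tag{9}$$
We compute the expectation of each term on the left.

Fix $j$ and condition on $c_{-j}$ and $c'_{-j}$. Let $\alpha(u),r(u),x(u)$ be the price, reduced cost and optimal value of variable $j$ when its cost is $u$ and the other costs are $c_{-j}$. Define $\alpha',r',x'$ likewise from $c'_{-j}$. Let $U,U'$ be independent copies of $c_j$.

At a common cost $u$ we have $\alpha-\alpha'=r'-r$. By (2), we also have $(r-r')(x-x')=(|r|+|r'|)\,|x-x'|$. So if coordinate $j$ is not redrawn, term $j$ of (9) has conditional expectation $-e_j$, where
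$$e_j=E\big[(|r(U)|+|r'(U)|)\,|x(U)-x'(U)|\big].$$
If it is redrawn, expanding the product shows that the conditional expectation is
$$E\big(\alpha(U)-\alpha'(U')\big)\big(x(U)-x'(U')\big)=-e_j+\operatorname{Cov}\big(\alpha(U),x'(U)\big)+\operatorname{Cov}\big(\alpha'(U),x(U)\big).$$
The same term $-e_j$ thus appears in both cases. Since $0\le x'\le1$,
$$\operatorname{Cov}\big(\alpha(U),x'(U)\big)=\tfrac12E\big(\alpha(U)-\alpha(U')\big)\big(x'(U)-x'(U')\big)\le\tfrac12E|\alpha(U)-\alpha(U')|.$$
Removing the conditioning turns the right side into $\Gamma_j/2$. The other covariance is bounded in the same way.

Term $j$ of (9) therefore has expectation at most $-Ee_j+\delta\Gamma_j$, which proves $\sum_jEe_j\le\delta\Gamma$. Finally, $c$ and $c^{[j]}$ are exchangeable, so $Ee_j=2E|r_j(c)|Z_j$. ∎

**Lemma 7** *For gap-free costs, $\Gamma\le2\kappa m/\phi$. For bounded costs, $\Gamma\le C\sqrt{mn}$.*

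**Proof** For gap-free costs, Lemma 4 gives
$$\Gamma_j=2E\int_{\theta_j^-}^{\theta_j^+}F_j(1-F_j)\,du\le\frac{2\kappa}{\phi}\Pr(\theta_j^-\le c_j\le\theta_j^+)=\frac{2\kappa}\phi\Pr(r_j=0).$$
Summing and using (3) proves the first claim.

For bounded costs, let $c_j$ be supported in $[l_j,l_j+1]$, and put
$$g_j(y)=\int_0^1\mathbf 1\{a_j^Ty>l_j+s\}\,ds.$$
Fix $c_{-j}$ and let $c_j$ range over that interval. By Lemma 4, $\alpha_j$ is nondecreasing, and it is either constant or confined to the same interval. In both cases $g_j(y(c))$ has the same increments as $\alpha_j$.

Let $\tilde c$ be an independent copy of $c$ that supplies the redrawn coordinates. The signs $\sigma_j=\operatorname{sign}(c_j-\tilde c_j)$ are independent and uniform. Exchanging $c_j$ with $\tilde c_j$ shows that
$$\Gamma_j=E\,\sigma_j\big(g_j(y(c))-g_j(y(c^{(j)}))\big)=2E\,\sigma_jg_j(y(c)).$$
It follows that
$$\Gamma\le2\int_0^1E\sup_y\sum_j\sigma_j\mathbf 1\{a_j^Ty>l_j+s\}\,ds.$$
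For fixed $s$, the sets $\{j:a_j^Ty>l_j+s\}$ are positivity sets of vectors in a space of dimension at most $m+1$. Their VC dimension is therefore at most $m+1$. Every family of subsets of $n$ points with VC dimension at most $v$ satisfies $E\sup_S\sum_{j\in S}\sigma_j\le C\sqrt{vn}$ (Vershynin, 2018, Section 8.3). This proves the second claim. ∎

### 4.2 Performance Bounds

**Theorem 8** *For every problem (1), and with $k=\delta n$,*
$$\Delta(\delta)\le\begin{cases}m+4\sqrt{\kappa mk}&\text{for gap-free costs,}\\[2pt] m+C\sqrt{\phi\delta}\;m^{1/4}n^{3/4}&\text{for bounded costs.}\end{cases}$$
*In particular, for uniform costs, or Gaussian costs with a common variance,*
$$\Delta(\delta)\le m+2\sqrt{mk}\qquad\text{and}\qquad E\|x(c)-x(c')\|_1\le\big(\sqrt k+\sqrt m\big)^2.$$

**Proof** We may assume nondegeneracy. Let $Z_j$ be as in Lemma 6. The variables with $r_j(c)=r_j(c^{[j]})=0$ contribute at most $m$, by (3). By exchangeability, the rest contribute at most $2\sum_jE[Z_j;\,r_j(c)\ne0]$. Inequality (7) and Lemma 6 now give
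$$\Delta(\delta)\le m+4\sqrt{\phi n\,\delta\Gamma/2}=m+\sqrt{8\phi k\Gamma},$$
and Lemma 7 yields both bounds. For the last statement, the redrawn variables contribute at most $k$ in expectation. ∎

The case $\delta=1$ gives a predictor that needs only one training problem.

**Corollary 9** *Let the costs be uniform.*

*(a) Suppose that (1) is nondegenerate. Let $y^\circ$ be the dual solution of an independent instance $c^\circ$, and set $\hat x_j=\mathbf 1\{c_j>a_j^Ty^\circ\}$. Then $E\|x(c)-\hat x\|_1\le2m+2\sqrt{mn}$.*

*(b) Suppose that $A\ge0$ and $c\in[0,c_{\max}]^n$. Let $z_{ILP}$ be the optimal value over $P\cap\{0,1\}^n$, and let $\epsilon\ge0$. Every random $\tilde x\in P$ with $c^T\tilde x\ge z_{ILP}-\epsilon$ satisfies $E\|\tilde x-x(c)\|_1\le m+2\sqrt{n(mc_{\max}+\epsilon)}$.*

**Proof** For (a), let $[\theta_j^-,\theta_j^+]$ be the interval determined by $c^\circ_{-j}$. It contains $a_j^Ty^\circ$. Hence $\hat x_j=x_j(c_j,c^\circ_{-j})$ unless $c_j$ lies in this interval. By (3), these exceptional probabilities sum to at most $m$. The error is therefore at most $m+\Delta(1)$.

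For (b), rounding $x(c)$ down preserves feasibility and loses at most $mc_{\max}$. Now apply (8). ∎

Part (b) covers the integer optimum and the solution at any BAB node whose bound is at least $z_{ILP}-\epsilon$. For such packing problems with constant $c_{\max}$ and $\epsilon=O(m)$, the same stumps predict all of these points with expected error $O(m+\sqrt{mn})$.

We now turn to larger models, and define their *effective depth* as
$$D(W,J)=\min\{J,\ 1+\log W/\log n\}.$$

**Theorem 10** *For every problem (1), $\operatorname{err}(\infty,J)\le\Delta\big(1/(J-1)\big)$, which is bounded by Theorem 8. For uniform costs,*
$$\operatorname{err}(W,J)\le C\Big(m+\sqrt{mn/D(W,J)}\Big).$$

**Proof** For an integer $D\ge1$, let $g_j$ be the sum of the components $x_j^S$ with $|S\setminus\{j\}|<D$. By (5),
$$\sum_j\|x_j-g_j\|^2=T(D)\le\frac{\Psi(1/D)}{2(1-1/e)}\le\Delta(1/D).\tag{10}$$
Each $g_j$ is a sum of functions of at most $D$ coordinates. Such functions are $L^2$ limits of linear combinations of the indicators
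$$\prod_{i\in S}\mathbf 1\{c_i>\tau_i\},\qquad|S|\le D.\tag{11}$$
Each indicator is a tree with at most $D+1$ leaves. Taking $D=J-1$ proves the first claim.

For uniform costs, divide every side of the cube into $n^2$ equal cells. Let $\Pi$ be conditional expectation given all the cells. Obtain $\tilde c$ by redrawing every coordinate within its cell. By optimality of $x(\tilde c)$,
$$c^T\big(x(c)-x(\tilde c)\big)\le(c-\tilde c)^T\big(x(c)-x(\tilde c)\big)\le1/n.$$
Inequality (8) then gives
$$\sum_j\|x_j-\Pi x_j\|^2=\tfrac12E\|x(c)-x(\tilde c)\|_2^2\le m/2+1.$$
Take $f_j=\Pi g_j$. Since $\Pi$ is an orthogonal projection,
$$\|x_j-f_j\|^2\le\|x_j-\Pi x_j\|^2+\|x_j-g_j\|^2.$$
The function $f_j$ is a linear combination of indicators (11) with thresholds on the grid, and there are at most $n^{3D}$ of these. By (10) and Theorem 8,
$$\operatorname{err}(n^{3D},D+1)\le3m+2\sqrt{mn/D}.$$

Choose $D=\min\{J-1,\lfloor\log W/(3\log n)\rfloor\}$. If $D\ge1$, then $D(W,J)\le7D$ and we are done.

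Otherwise $D(W,J)<4$. Perturb $b$ to obtain a nondegenerate problem whose optimum is within expected $\ell_1$ distance one of $x(c)$. Apply Corollary 9(a), and fix a training instance that is no worse than average. The resulting stumps have squared error at most $2m+2\sqrt{mn}+1$. ∎

## 5. Worst-Case Problem Families

We give three families of problems. The first two match the preceding upper bounds, and the third separates integer problems from their relaxations.

All three have only equality constraints besides the bounds. Translating the cost distribution by a vector in the row space of $A$ therefore changes no optimum. After a large translation, any two instances are $\xi$-similar in the sense of Banerjee and Roy (2015), for any prescribed $\xi>0$. So the lower bounds persist however strict that similarity requirement is.

We first convert estimates of $\Psi$ into lower bounds on $T$.

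**Lemma 11** *Suppose that $\Psi(\delta)\ge\beta_1\Lambda\sqrt\delta$ for $\delta_0\le\delta\le1/4$, and that $\Psi(\delta)\le\beta_2\Lambda\sqrt\delta$ for $\delta_0\le\delta\le1$. Let $\eta=\min\{1/4,(\beta_1/(4\beta_2))^2\}$. Then, for all integers $1\le D\le\eta/\delta_0$,*
$$T(D)\ge\frac{\beta_1\sqrt\eta}{4}\,\frac{\Lambda}{\sqrt D}.$$

**Proof** For $d\le D$ we have $2(1-(1-1/D)^d)\ge d/D$. So (5) gives $\sum_{d<D}d\,\omega_d/D\le\Psi(1/D)$. Using $1-(1-\delta)^d\le\delta d$, we obtain
$$\Psi(\eta/D)\le2\eta\,\Psi(1/D)+2T(D).$$
Substituting the hypotheses gives $2T(D)\ge(\beta_1\sqrt\eta-2\eta\beta_2)\Lambda/\sqrt D$. The choice of $\eta$ finishes the proof. ∎

### 5.1 Selection Problems

Let $N$ be the largest even integer not exceeding $n/m$. Form $m$ disjoint blocks of $N$ variables, and require each block to sum to $N/2$. Leftover variables have only their bounds. With $c$ uniform on $[0,1]^n$, the optimum selects the top half of each block.

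**Theorem 12** *The selection problem has the following properties.*

*(a) If $Cm\le k\le n$, then $\Delta(k/n)\ge\sqrt{mk}/C$.*

*(b) If $J\le n/(Cm)$, then $\operatorname{err}(\infty,J)\ge\sqrt{mn/J}/C$.*

*(c) For every $\gamma\in(0,1)$ there is $C_\gamma$ such that, if $n\ge C_\gamma$ and $mJ\le n^{1-\gamma}$, then for all $W$,*
$$\operatorname{err}(W,J)\ge\sqrt{mn/D(W,J)}\,\big/\,C_\gamma.$$

**Proof** In each case we may assume that $N$ exceeds a large absolute constant. We first show that
$$\Psi(\delta)\ge\sqrt{\delta mn}/C\qquad\text{for }16/(N-1)\le\delta\le1/4.\tag{12}$$

Fix a block variable $j$. Condition on a value of $c_j$ within $1/\sqrt N$ of $1/2$; such values have probability $2/\sqrt N$. Put $p=1-c_j$ and $h=N/2-1$. Then $x_j=1$ exactly when at most $h$ other costs in the block exceed $c_j$.

Condition also on the set of redrawn coordinates among those $N-1$ costs, and let $q$ be its size. By (A3) of Appendix A, with probability at least $3/4$,
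$$\delta(N-1)/2\le q\le3\delta(N-1)/2.$$
Assume this, and put $M=N-1-q\ge N/2$. The counts before and after resampling are $R+Z$ and $R+Z'$. Here $R\sim\operatorname{Bin}(M,p)$ and $Z,Z'\sim\operatorname{Bin}(q,p)$ are independent. The variable changes if $h-Z'<R\le h-Z$.

When $Z$ and $Z'$ are within $2\sqrt q$ of $qp$, every integer in this range is within $6\sqrt M$ of $Mp$. By (A1), $R$ takes each such value with probability at least $1/(C\sqrt N)$. By (A2), the variable then changes with probability at least $\sqrt{q/N}/C$, which is at least $\sqrt\delta/C$. Summing over the $mN$ block variables gives $\Psi(\delta)\ge m\sqrt{\delta N}/C$, and hence (12).

Part (a) follows from (12), since $\Delta\ge\Psi$ and $\Psi$ is nondecreasing.

For $\delta\ge m/n$, Theorem 8 gives $\Psi(\delta)\le3\sqrt{\delta mn}$. Lemma 11 therefore yields
$$T(D)\ge\sqrt{mn/D}/C\qquad\text{for }1\le D\le n/(Cm).\tag{13}$$
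Together with (6), this proves (b).

For (c), fix a block variable $j$. The component $x_j^S$ vanishes unless $S$ lies in its block. By symmetry, its norm then depends only on $d=|S\setminus\{j\}|$ and on whether $j\in S$.

A component $f_j^S$ can be nonzero only if a single tree reads all of $S$. Of the $\binom{N-1}{d}$ choices of $S\setminus\{j\}$, the $W$ trees cover at most $W\binom{J-1}{d}$. For large $n$, the covered fraction is at most
$$W\Big(\frac{J-1}{N-1}\Big)^d\le Wn^{-\gamma d/2}.$$
It is zero for $d\ge J$, and at most $1/2$ for $d\ge D_1=\lceil2\log(2W)/(\gamma\log n)\rceil$. Leftover variables contribute only to $\omega_0$. Hence
$$\operatorname{err}(W,J)\ge\tfrac12\,T(\min\{J,D_1\}).$$
Since $\min\{J,D_1\}\le(3/\gamma)D(W,J)$, inequality (13) completes the proof. ∎

In the range of part (c), we have $m\le\sqrt{mn/D(W,J)}$. So Theorems 10 and 12 agree up to a factor depending only on $\gamma$.

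### 5.2 Costs with Gaps

A gap in a cost distribution can prevent a heavily weighted variable from responding to its price. Its fluctuations must then be absorbed by many lightly weighted variables.

**Theorem 13** *For $n\ge Cm$, there is a problem (1) with bounded costs and $\phi=2$ such that*
$$\Delta(\delta)\ge\frac{\sqrt\delta\;m^{1/4}n^{3/4}}{C}\quad\text{for }\delta\ge\frac{Cm}n,\qquad\operatorname{err}(\infty,J)\ge\frac{m^{1/4}n^{3/4}}{C\sqrt J}\quad\text{for }J\le\frac n{Cm}.$$

**Proof** Let $L$ be the largest even integer not exceeding $n/(2m)$, and let $H=\lfloor L^{1/4}/6\rfloor$. Each of $m$ blocks has $L$ light variables, $L$ heavy variables, and the constraint
$$\sum_{\text{light}}x_j+H\sum_{\text{heavy}}x_j=(H+1)L/2.$$
Heavy costs are uniform on $[-\frac12,-\frac14]\cup[\frac14,\frac12]$. All other costs are uniform on $[-\frac12,\frac12]$.

Consider one block. Let $G$ be the event that at most $L/2-L/(10H)$ light costs exceed $1/(5H)$, and at least $L/2+L/(10H)$ exceed $-1/(5H)$. Chebyshev's inequality gives $\Pr(G)\ge1-50H^2/L\ge1/2$.

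Let $V$ be the number of positive heavy costs, and put $\rho=L/2-H(V-L/2)$. If $|V-L/2|\le3\sqrt L$, then $|\rho-L/2|\le L/(12H)$. On $G$, there is then a multiplier $y$ with $|y|\le1/(5H)$ that is exceeded by exactly $\rho$ light costs. Since $|Hy|<1/4$, the optimum selects these $\rho$ light variables and the $V$ heavy variables with positive cost.

Now redraw only heavy costs, each with probability $\delta\in[16/L,1/4]$. Let $V'$ be the new count. Suppose that $G$ holds and that both counts are within $3\sqrt L$ of $L/2$. Then at least $H|V-V'|$ light variables flip between zero and one.

Write $V=R+Z$ and $V'=R+Z'$ as before, now with $p=1/2$. By Chebyshev's inequality, $R$ is within $\sqrt L$ of its mean with probability at least $3/4$. The event $G$ is independent of the heavy costs. So (A2) and (A3) show that the expected number of flips is at least $H\sqrt{\delta L}/C$.

By (4), also redrawing the other light costs cannot decrease the expected squared change of a light variable. Summing over the blocks gives
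$$\Psi(\delta)\ge mH\sqrt{\delta L}/C\ge\sqrt\delta\;m^{1/4}n^{3/4}/C.$$
Monotonicity of $\Psi$ yields the first claim. For $\delta\ge16/L$, Theorem 8 gives an upper bound on $\Psi$ of the same order. Lemma 11 and (6) yield the second claim. ∎

### 5.3 Integer Problems

Our last family gives a reason to learn the relaxations of a general ILP problem instead of its integer optimum.

**Theorem 14** *For all sufficiently large $n$, there is an equation $h^Tx=h_0$, with integer coefficients $1\le h_j\le2^{\lceil n/2\rceil}$, that has the following property. Let $c$ be uniform on $[-\frac12,\frac12]^n$, and let $u(c)$ be the optimal binary solution. Every model built from any number of trees with at most $J$ leaves satisfies*
$$\sum_jE\,(u_j-f_j)^2\ge n/3200-J/4.$$
*For the LP relaxation, $\operatorname{err}(\infty,J)\le1+2\sqrt{n/(J-1)}$.*

**Proof** The last statement follows from Theorems 8 and 10.

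Let $Q=2^{\lceil n/2\rceil}$, and draw $h$ uniformly from $\{1,\dots,Q\}^n$. A fixed nonzero $z\in\{-1,0,1\}^n$ satisfies $h^Tz=0$ with probability at most $1/Q$. Since $\sum_{i\le n/20}\binom ni\le2^{0.29n}$, at most $2^{0.34n}$ such vectors have support of size at most $n/20$. We may therefore fix $h$ orthogonal to none of these.

By the pigeonhole principle, some set $X=\{x\in\{0,1\}^n:h^Tx=h_0\}$ has at least $2^n/(nQ+1)>2^{0.29n}$ elements. Any two of them differ in more than $n/20$ coordinates. The Sauer–Shelah lemma states that a subset of $\{0,1\}^n$ with more than $\sum_{i\le v}\binom ni$ elements realizes every pattern on some set of $v+1$ coordinates. So $X$ realizes every pattern on a set $I$ with $|I|>n/20$.

Choose a point of $X$, as a function of the costs in $I$ alone, that selects exactly the positive costs in $I$. Its expected value is $|I|/8$. Hence $E\,c^Tu(c)\ge n/160$.

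For each $i$,
$$E\,c_iu_i(c)=\tfrac12E\big(c_i-c^{(i)}_i\big)\big(u_i(c)-u_i(c^{(i)})\big)\le\tfrac12\Pr\big(u(c)\ne u(c^{(i)})\big).$$
These probabilities therefore sum to at least $n/80$. Every change moves more than $n/20$ coordinates, so (4) gives
$$\frac{n^2}{1600}\le\sum_iE\|u(c)-u(c^{(i)})\|_2^2=2\sum_j\sum_S|S|\,\|u_j^S\|^2.$$
Let $B=\sum_j\sum_{|S|\ge J}\|u_j^S\|^2$. Each $u_j$ has variance at most $1/4$, so the right side is at most $2(Jn/4+nB)$. Thus $B\ge n/3200-J/4$. The model has no components with $|S|\ge J$, so its error is at least $B$. ∎

## 6. Conclusions

For variables in $[0,1]$, fixed constraints, and costs uniform on a cube, the rank of the constraint matrix alone guarantees that the LP optimum is stable and predictable. Stumps attain total error $O(m+\sqrt{mn})$. When $mJ\le n^{1-\gamma}$, larger models improve the worst case by a factor of order $\sqrt{D(W,J)}$, and by no more. Gaps in the cost distributions change the exponents, and integrality can make the error linear in $n$.

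Several cases remain open. We do not determine the worst-case spillover for $k$ much smaller than $m$, or the best error for $J$ much larger than $n/m$. The additive term $m$ makes our bounds uninformative when the optimum has only $O(m)$ nonzero coordinates. It would also be useful to treat changes in $A$ and $b$, and to analyze models that receive derived features, as Boost-LP does.

## Appendix A.

Section 5 uses three facts about binomial distributions. Throughout, $p\in[1/4,3/4]$.

**(A1)** For every $K$ there is $C_K$ such that $\Pr(\operatorname{Bin}(q,p)=i)\ge1/(C_K\sqrt q)$ for all $q\ge1$ and all integers $0\le i\le q$ with $|i-qp|\le K\sqrt q$. For large $q$ this follows from Stirling's formula. For bounded $q$, every point probability is at least $4^{-q}$.

**(A2)** If $q\ge8$ and $Z,Z'\sim\operatorname{Bin}(q,p)$ are independent, then
$$E\big[(Z'-Z)_+;\ |Z-qp|\le2\sqrt q,\ |Z'-qp|\le2\sqrt q\big]\ge\sqrt q/C.$$
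Indeed, the admissible values are $\ell\ge\sqrt q$ consecutive integers. Their positive pairwise differences sum to $(\ell^3-\ell)/6\ge\ell^3/8$. By (A1), each pair has probability at least $1/(Cq)$.

**(A3)** If $\mu=\delta M\ge16$, then $\operatorname{Bin}(M,\delta)$ lies in $[\mu/2,3\mu/2]$ with probability at least $3/4$, by Chebyshev's inequality.
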